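# A Short Proof of the Linearization Theorem for Mass Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** Kim, Park, Chen and Wu (2021) showed that a mass imputation estimator trained on a non-probability sample $B$ equals an explicit linear statistic up to an error $o_p(n_B^{-1/2})$. We prove this result with one identity and two elementary bounds. The proof does not differentiate the estimating function, invert a Jacobian or expand the estimated parameter. It uses no uniform law of large numbers and no limit theorem for statistics with estimated parameters. We state the regularity conditions in full and verify them for standard models with bounded fourth moments. Two examples show that neither part of the one condition which is not routine can be removed.

## 1 Introduction

Mass imputation fits a regression model to a sample in which the study variable is observed, and then averages the predictions over a probability sample in which it is not. Rivers (2007) proposed a matching version of the method, and Kim and Rao (2012) treated the case of two probability samples. Yang and Kim (2020) give a review. For a non-probability training sample, the basic result is Theorem 1 of Kim et al. (2021). It replaces the estimator by a linear statistic, from which those authors derive their bias and variance formulas.

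There are two established ways to prove such a result:

- (i) Differentiate the estimating function, control its Jacobian uniformly near the limiting parameter, invert the Jacobian to expand the parameter estimate, and apply the delta method. See Binder (1983) and Newey and McFadden (1994, Section 6).
- (ii) Add a multiple of the estimating function to the estimator, chosen so that the expected derivative of the sum vanishes (Kim and Rao, 2009). Then show that the estimated parameter can be replaced by its limit. This step needs the theory of Randles (1982) or, again, uniform control of a derivative.

We give a more direct argument. The estimating equation makes a weighted sum of residuals *exactly* equal to the same weighted sum of changes in the predictions. The linearization error is therefore the difference between two weighted means of those changes, one from each sample, plus a term that vanishes for canonical estimating equations. The equation defining the weights cancels the linear part of the difference. Derivatives are needed at one parameter value only, and the only probabilistic inequality used is Markov's.

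The ideas behind the argument have precedents. Kim and Rao (2009, 2012) exploit the vanishing of weighted sums of fitted residuals. Calibration on the gradient of the mean function appears in Kim and Haziza (2014) and Chen et al. (2020). For linear models, bounding an error by covariate imbalance times coefficient error is the idea of Proposition 1 of Athey et al. (2018), which is the closest argument we know. Chattopadhyay and Zubizarreta (2023) and Han and Ding (2026) study regression imputation as implicit balancing. Our contribution is to obtain the whole nonlinear theorem from this algebra.

We prove the conclusion of Kim et al. (2021) for general mean and estimating functions, without assuming ignorable selection. One qualification is needed. Their regularity conditions and proof are in an online supplement that was not available to us; our recollection is that their proof follows route (ii). We therefore state our own conditions and cannot compare the two lists item by item. Instead, we show what the conditions cover, and we identify the single term whose negligibility is necessary and sufficient once the routine conditions hold.

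Sections 2 and 3 fix the setting and the estimator. Section 4 states the results, Section 5 gives the two examples, and Section 6 concludes. The proofs are in Section 7. The proof of the main theorem, in Section 7.1, can be read directly after its statement.

## 2 Problem Setup

The finite population is $\mathcal F_N=\{(x_i,y_i):i=1,\dots,N\}$, and the target is the population mean of $y$. A probability sample $A$ records $x_i$ and the weight $w_i=1/\pi_i$, where $\pi_i=P(i\in A\mid\mathcal F_N)>0$. A non-probability sample $B$ records $(x_i,y_i)$. The sample sizes are $n_A$ and $n_B$, and $\delta_i$ indicates membership of $B$.

Limits are taken along a sequence of populations, fixed or random, with $n_B\to\infty$ in probability. The samples may be dependent, and the ratios of $n_A$, $n_B$ and $N$ need not converge. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or of the entries of a matrix.

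We use Markov's inequality in the following form: if $Z\ge0$ and $E(Z\mid\mathcal F_N)=O_p(1)$, then $Z=O_p(1)$. This holds because $P(Z>M^2)\le P\{E(Z\mid\mathcal F_N)>M\}+1/M$.

## 3 The Mass Imputation Estimator

Let $m(x;\beta)$ be a working mean function with $\beta\in\mathbb R^p$, and let $h(x;\beta)$ take values in $\mathbb R^p$. Suppose that $\hat\beta$ satisfies

$$\sum_{i\in B}\{y_i-m(x_i;\hat\beta)\}\,h(x_i;\hat\beta)=0. \tag{1}$$

The mass imputation estimator is

$$\hat\theta_I=\frac1N\sum_{i\in A}w_i\,m(x_i;\hat\beta). \tag{2}$$

As in the theorem of Kim et al. (2021), it is a hypothesis that

$$\hat\beta-\beta^*=O_p(n_B^{-1/2}) \tag{3}$$

for some fixed $\beta^*$, which need not be a true parameter of the population.

Write $m_i$, $\dot m_i$ and $h_i$ for the values of $m$, $\partial m/\partial\beta$ and $h$ at $(x_i;\beta^*)$, and put $e_i=y_i-m_i$. The linear statistic of Kim et al. (2021) is

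$$\tilde\theta_I=\frac1N\sum_{i\in A}w_im_i+\frac1N\sum_{i\in B}g_ie_i,\qquad g_i=h_i'c, \tag{4}$$

where $c$ solves

$$\sum_{i\in B}\dot m_i\,h_i'c=\sum_{i=1}^N\dot m_i. \tag{5}$$

Thus the weights $g_i$ calibrate sample $B$ to the population total of $\dot m_i$. We also write $\hat g_i=h(x_i;\hat\beta)'c$, with the same $c$.

## 4 Main Theory

Fix $\eta>0$ and a nondecreasing function $\omega:[0,\eta]\to[0,1]$ with $\omega(t)\to0$ as $t\to0$. Below, $K_i$ and $L_i$ are nonnegative numbers determined by $\mathcal F_N$. Inequalities involving $b\in\mathbb R^p$ are required whenever $\|b\|\le\eta$.

**(C1) Nondegeneracy.** With probability tending to one, (5) has a solution $c$, and $\|c\|=O_p(N/n_B)$.

**(C2) Design consistency.**

$$a:=\frac1N\sum_{i\in A}w_i\dot m_i-\frac1N\sum_{i=1}^N\dot m_i=o_p(1).$$

**(C3) Differentiability of $m$ and continuity of $h$ at $\beta^*$.** We have $\|\dot m_i\|\le K_i$, $\|h_i\|\le K_i$ and

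$$|m(x_i;\beta^*+b)-m_i-\dot m_i'b|\le K_i\,\omega(\|b\|)\|b\|,\qquad \|h(x_i;\beta^*+b)-h_i\|\le K_i\,\omega(\|b\|),$$

where $N^{-1}\sum_{i=1}^NK_i=O_p(1)$ and $n_B^{-1}\sum_{i\in B}K_i^2=O_p(1)$.

**(C4) Dependence of $h$ on $\beta$.** There are $p\times p$ matrices $\dot h_i$ such that

- (a) $\|h(x_i;\beta^*+b)-h_i-\dot h_ib\|\le L_i\,\omega(\|b\|)\|b\|$, where $n_B^{-1}\sum_{i\in B}|e_i|L_i=O_p(1)$;
- (b) $D:=n_B^{-1}\sum_{i\in B}e_i\dot h_i=o_p(1)$.

**Theorem 1.** *Assume (3) and (C1)–(C3). Then*

$$\hat\theta_I=\tilde\theta_I+R+o_p(n_B^{-1/2}),\qquad R=\frac1N\sum_{i\in B}(\hat g_i-g_i)e_i. \tag{6}$$

*If (C4) also holds, then $R=o_p(n_B^{-1/2})$, and hence*

$$\hat\theta_I=\tilde\theta_I+o_p(n_B^{-1/2}). \tag{7}$$

The proof is in Section 7.1. Statement (7) is the conclusion of Theorem 1 of Kim et al. (2021). By (6), under (3) and the routine conditions (C1)–(C3), it holds *if and only if* $R=o_p(n_B^{-1/2})$.

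If $h$ does not depend on $\beta$, then $R=0$, and (C4) holds with $\dot h_i=0$ and $L_i=0$. This covers the usual linear, logistic and log-linear fits, for which $h=x$, whether or not the mean model is correct. If in addition $m(x;\beta)=x'\beta$, the proof gives the exact formula

$$\hat\theta_I-\tilde\theta_I=\Big(\frac1N\sum_{i\in A}w_ix_i-\frac1N\sum_{i=1}^Nx_i\Big)'(\hat\beta-\beta^*). \tag{8}$$

In that case (7) needs only (3), (C2) and the existence of $c$.

The proof also gives a rate. If $\omega(t)=t$, $a=O_p(n_A^{-1/2})$ and $D=O_p(n_B^{-1/2})$, then the error in (7) is $O_p\{(n_An_B)^{-1/2}+n_B^{-1}\}$.

Kim et al. (2021) assume bounded fourth moments of $(x,y)$. The next result shows how this assumption yields our conditions in standard models. It plays no part in the proof of Theorem 1. We use $C$ for constants that may change from line to line.

**Theorem 2.** *Let $m(x;\beta)=\mu(x'\beta)$ and $h(x;\beta)=k(x'\beta)x$, where $k$ is bounded and both $\mu$ and $k$ have bounded first and second derivatives. Suppose that $N^{-1}\sum_{i=1}^N(\|x_i\|^4+y_i^4)=O_p(1)$ and that*

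1. *$V(N^{-1}\sum_{i\in A}w_iz_i\mid\mathcal F_N)\le\rho_NN^{-1}\sum_{i=1}^Nz_i^2$ for all $z\in\mathbb R^N$, where $\rho_N\to0$;*
2. *$P(i\in B\mid\mathcal F_N)\le C\nu_N/N$ for all $i$, where the positive constants $\nu_N$ satisfy $\nu_N/n_B=O_p(1)$;*
3. *$J=n_B^{-1}\sum_{i\in B}\dot m_ih_i'$ is invertible with probability tending to one, and $\|J^{-1}\|=O_p(1)$.*

*Then (C1)–(C3) and (C4)(a) hold. Condition (C4)(b) holds if $k$ is constant. It also holds if, given all the $x_j$ and $\delta_j$, the residuals $e_i$, $i\in B$, are uncorrelated, with mean zero and variances $\sigma_i^2$ satisfying $\max_{i\in B}\sigma_i^2=o_p(n_B)$.*

Simple random sampling satisfies the first assumption with $\rho_N=1/n_A$, provided $n_A\to\infty$. The second assumption allows selection to depend on $y$. The mean-zero requirement says that the model is correct within sample $B$. It corresponds to the relation $E(\delta_ie_i\mid x_i)=0$ used in Section 4 of Kim et al. (2021), and it does not require ignorability.

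Theorem 2 includes linear and logistic regression. For the log-linear model with $h=x$, the inequalities in (C3) hold with $\eta\le1$, $\omega(t)=t$ and

$$K_i=(1+\|x_i\|^2)\{1+\exp(x_i'\beta^*+\eta\|x_i\|)\}.$$

The same verification then applies, with $N^{-1}\sum_{i=1}^NK_i^2=O_p(1)$ as the moment assumption.

## 5 The Role of Condition (C4)

In both examples below, the data are bounded, the population mean model is correct and (1) has a unique solution. Conditions (3) and (C1)–(C3) hold, but (7) fails. Probabilities include the randomness of the population.

### 5.1 Removing part (b)

Let all the $x_i$ and $y_i$ be independent and uniform on $\{-1,1\}$. Let $B=\{i:x_i=y_i\}$, so that $P(\delta_i=1\mid x_i)=1/2$, and let $A$ be a simple random sample. Take $m(x;\beta)=\beta$ and $h(x;\beta)=e^{-\beta x}$.

Let $\bar y_B$ be the mean of $y$ in $B$. When $|\bar y_B|<1$, equation (1) is equivalent to

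$$\hat\beta+\operatorname{artanh}\hat\beta=\operatorname{artanh}\bar y_B.$$

Hence $\beta^*=0$ and $\hat\theta_I=\hat\beta=\bar y_B/2+o_p(n_B^{-1/2})$. On the other hand, $c=N/n_B$ and $\tilde\theta_I=\bar y_B$. It follows that $n_B^{1/2}(\hat\theta_I-\tilde\theta_I)$ converges in distribution to a normal law with mean zero and variance $1/4$. Here (C4)(a) holds, but $D=-1$.

In this example $E(\delta_ie_i\mid x_i)=x_i/2$. The relation $E(\delta_ie_i\mid x_i)=0$ is therefore an assumption, and does not follow from the definition of $\beta^*$.

### 5.2 Removing part (a)

Let $A=B$ be the whole population, of size $n\ge2$, and let the $y_i$ be independent uniform signs. Choose fixed $x_i\in[-2,2]$ with $\sum x_i=0$ and $n^{-1}\sum x_i^2\to1$. For $s\in\{-1,1\}^n$, put $t(s)=\sum x_is_i/\sum x_i^2$.

At each $n$ we can avoid finitely many proper affine subspaces of the hyperplane $\sum x_i=0$. In this way we arrange that the numbers $t(s)$ are distinct and nonzero for nonconstant $s$, and that no value of $x$ occurs twice in the whole sequence of populations.

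Choose smooth functions $\phi(x_i;\cdot):\mathbb R\to[-1,1]$ that vanish near zero and satisfy $\phi(x_i;t(s))=s_i$ for all nonconstant $s$. With $\beta=(u,v)'$, set

$$m(x;\beta)=u+vx,\qquad h(x_i;\beta)=\big(1+n^{-1/2}\phi(x_i;v),\;x_i\big)'.$$

This defines one function $h$ for the whole sequence, because the value $x_i$ determines both $n$ and $i$.

The second component of (1) gives $\hat v=t(y)=O_p(n^{-1/2})$. Thus $\phi(x_i;\hat v)=y_i$ for all $i$, except on an event of probability $2^{1-n}$. The first component then gives

$$\hat u\,(1+n^{-1/2}\bar y_B)=\bar y_B+n^{-1/2}-n^{-3/2}\hat v^2\sum x_i^2.$$

So (3) holds with $\beta^*=0$, and $\hat\theta_I=\hat u=\bar y_B+n^{-1/2}+o_p(n^{-1/2})$. But $c=(1,0)'$ and $\tilde\theta_I=\bar y_B$, so (7) fails.

Condition (C3) holds with $K_i=3$ and $\omega(\tau)=\sup_{n,i}\sup_{|v|\le\tau}n^{-1/2}|\phi(x_i;v)|$. This tends to zero with $\tau$, because each $n$ contributes finitely many functions, all vanishing near zero and bounded by $n^{-1/2}$. Each $h(x_i;\cdot)$ has derivative zero at $\beta^*$, so $D=0$. Smoothness of $h$ for each unit separately is therefore not enough, even under ignorable selection.

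## 6 Concluding Remarks

The linearization theorem rests on two equations that are already part of its statement. Equation (1) exchanges residuals for changes in the predictions, and equation (5) cancels the linear part of those changes. The distribution of $\hat\beta$ enters only through the rate (3).

When (C4)(b) fails, the familiar sandwich correction for misspecified models (White, 1982) amounts to replacing (5) by

$$\sum_{i\in B}(\dot m_ih_i'-e_i\dot h_i')\,c=\sum_{i=1}^N\dot m_i. \tag{9}$$

With this $c$ in (4) and (C1), the same proof gives (7) without (C4)(b); see Section 7.3. The bootstrap theorem of Kim et al. (2021) is a separate result and is not treated here.

## 7 Supplementary Material

### 7.1 Proof of Theorem 1

Put $d=\hat\beta-\beta^*$ and $\Delta_i=m(x_i;\hat\beta)-m_i$. We work on the event that $c$ exists and $\|d\|\le\eta$, whose probability tends to one. By (3), $\epsilon:=\omega(\|d\|)=o_p(1)$.

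Multiplying (1) by $c'$ gives $\sum_{i\in B}\hat g_ie_i=\sum_{i\in B}\hat g_i\Delta_i$. Therefore

$$\hat\theta_I-\tilde\theta_I-R=\frac1N\sum_{i\in A}w_i\Delta_i-\frac1N\sum_{i\in B}\hat g_i\Delta_i. \tag{10}$$

Write $\Delta_i=\dot m_i'd+r_i$. By (5), the right side of (10) equals

$$a'd+\frac1N\sum_{i\in A}w_ir_i-\frac1N\sum_{i\in B}\{g_ir_i+(\hat g_i-g_i)\Delta_i\}. \tag{11}$$

Condition (C3) gives

$$|r_i|\le\epsilon K_i\|d\|,\qquad|\Delta_i|\le2K_i\|d\|,\qquad|g_i|\le K_i\|c\|,\qquad|\hat g_i-g_i|\le\epsilon K_i\|c\|.$$

Hence

$$|\hat\theta_I-\tilde\theta_I-R|\le\|d\|\Big\{\|a\|+\frac{\epsilon}{N}\sum_{i\in A}w_iK_i+\frac{3\epsilon\|c\|}{N}\sum_{i\in B}K_i^2\Big\}.$$

The average $N^{-1}\sum_{i\in A}w_iK_i$ has design expectation $N^{-1}\sum_{i=1}^NK_i$, so it is $O_p(1)$. By (C1)–(C3), each term in braces is then $o_p(1)$. Together with (3), this proves (6).

Finally, $R=N^{-1}c'\sum_{i\in B}e_i\{h(x_i;\hat\beta)-h_i\}$. Conditions (C4), (C1) and (3) give

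$$|R|\le\|d\|\,\frac{n_B\|c\|}{N}\Big\{\|D\|+\frac{\epsilon}{n_B}\sum_{i\in B}|e_i|L_i\Big\}=o_p(n_B^{-1/2}).$$

This proves (7). ∎

### 7.2 Proof of Theorem 2

Take $\eta=1$, $\omega(t)=t$ and $\dot h_i=\dot k(x_i'\beta^*)x_ix_i'$, where $\dot k$ is the derivative of $k$. By Taylor's formula for $\mu$ and $k$, the inequalities in (C3) and (C4)(a) hold with $K_i=C(1+\|x_i\|^2)$ and $L_i=C\|x_i\|^3$.

Put $q_i=1+\|x_i\|^4+y_i^4$. Since $|e_i|\le|y_i|+C(1+\|x_i\|)$, Young's inequality gives

$$K_i+K_i^2+|e_i|L_i+\|\dot h_i\|^2\le Cq_i.$$

The population mean of $q_i$ is $O_p(1)$. By assumption 2,

$$E\Big(\nu_N^{-1}\sum_{i\in B}q_i\;\Big|\;\mathcal F_N\Big)\le \frac CN\sum_{i=1}^Nq_i,$$

so $n_B^{-1}\sum_{i\in B}q_i=O_p(1)$ as well. This proves (C3) and (C4)(a).

Assumption 1, applied to each coordinate of $\dot m_i$, gives $E(\|a\|^2\mid\mathcal F_N)=o_p(1)$. Chebyshev's inequality then gives (C2). Condition (C1) follows from assumption 3, since $c=n_B^{-1}J^{-1}\sum_{i=1}^N\dot m_i$.

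If $k$ is constant, then $D=0$. In the other case,

$$E\big(\|D\|^2\mid x_j,\delta_j,\ j\le N\big)=\frac1{n_B^2}\sum_{i\in B}\sigma_i^2\|\dot h_i\|^2\le\frac{\max_{i\in B}\sigma_i^2}{n_B}\cdot\frac C{n_B}\sum_{i\in B}q_i=o_p(1),$$

and Chebyshev's inequality gives (C4)(b). ∎

### 7.3 Two variants

Neither variant is needed for the theorems above.

*Conditions on averages.* Regularity conditions are often stated as uniform convergence, and identity (10) handles that form too. Assume (3), (C1) and (C2), and let $m$ be continuously differentiable in $\beta$. In place of (C3), suppose that

$$\frac1N\sum_{i\in A}w_i\dot m(x_i;\beta)\qquad\text{and}\qquad\frac1{n_B}\sum_{i\in B}\dot m(x_i;\beta)h(x_i;\gamma)'$$

converge in probability to continuous limits, uniformly for $\beta$ and $\gamma$ near $\beta^*$. Substitute $\Delta_i=\int_0^1\dot m(x_i;\beta^*+td)'d\,\mathrm dt$ in (10). Both averages on the right become $N^{-1}\sum_{i=1}^N\dot m_i'd+o_p(1)\|d\|$, which proves (6).

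The same substitution for $h$ gives $R=o_p(1)\|d\|$, and hence (7), provided that $h$ is continuously differentiable and $n_B^{-1}\sum_{i\in B}e_i\,\partial h(x_i;\beta)/\partial\beta'$ converges in the same sense to a continuous limit vanishing at $\beta^*$.

*The corrected weights.* If $c$ solves (9), identity (10) is unchanged, and (11) gains the term $-(n_B/N)c'Dd$. Thus (6) holds with $R-(n_B/N)c'Dd$ in place of $R$. By (C4)(a), this quantity is at most $\epsilon\|d\|\|c\|N^{-1}\sum_{i\in B}|e_i|L_i=o_p(n_B^{-1/2})$ in absolute value, so (7) follows.

## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* **80**, 597–623.

Binder, D. A. (1983). On the variances of asymptotically normal estimators from complex surveys. *International Statistical Review* **51**, 279–292.

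Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* **110**, 615–629.

Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. *Journal of the American Statistical Association* **115**, 2011–2021.

Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

Kim, J. K. and Haziza, D. (2014). Doubly robust inference with missing data in survey sampling. *Statistica Sinica* **24**, 375–394.

Kim, J. K., Park, S., Chen, Y. and Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. *Journal of the Royal Statistical Society, Series A* **184**, 941–963. arXiv:1812.10694.

Kim, J. K. and Rao, J. N. K. (2009). A unified approach to linearization variance estimation from survey data after imputation for item nonresponse. *Biometrika* **96**, 917–932.

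Kim, J. K. and Rao, J. N. K. (2012). Combining data from two independent surveys: a model-assisted approach. *Biometrika* **99**, 85–100.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Vol. 4, 2111–2245. Elsevier.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *Annals of Statistics* **10**, 462–474.

Rivers, D. (2007). Sampling for web surveys. *Proceedings of the Survey Research Methods Section*, American Statistical Association.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50**, 1–25.

Yang, S. and Kim, J. K. (2020). Statistical data integration in survey sampling: a review. *Japanese Journal of Statistics and Data Science* **3**, 625–650.
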